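# The exact order of the implicit Euler scheme for state constrained convex control problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the convex control problem

$$(P)\qquad \text{Min}\int_0^1\{\Theta(y)+\psi(u)\}\,dt$$

subject to

$$y'+Ay=Bu\quad\text{in }]0,1[,\qquad y(0)=0,\tag{1.1}$$

$$u(t)\in K\ \text{ a.e.},\qquad y(t)\in C\ \text{ in }[0,1],\tag{1.2}$$

under the hypotheses of Tiba and Tröltzsch [12], which we call *standard*. Thus $U$ and $V\subset H\subset V^*$ are real Hilbert spaces with compact embeddings, $A:V\to V^*$ is linear, bounded and coercive, and $B:U\to V^*$ is linear and bounded. The sets $K\subset U$ and $C\subset H$ are closed and convex. The functions $\Theta:H\to\mathbb R_+$ and $\psi:U\to\mathbb R$ are convex and continuous, and $\psi$ is strongly convex with $\partial\psi$ bounded on bounded sets. Slater's condition has the normalized form

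$$0\in K,\qquad 0\in\operatorname{int}C.\tag{1.3}$$

In [12], (P) is discretized by a Galerkin method and the implicit Euler scheme with step $\tau$. Theorem 3.2 there bounds the control error by several terms. One of them contains an auxiliary adjoint state, driven by a selection from the normal cone to the state constraint, and no rate is given for it. We ask which order of convergence the standard hypotheses guarantee by themselves.

The answer is $3/8$. If $\bar u,\bar u_\tau$ are the optimal controls and $v,v_\tau$ the optimal values of (P) and of its time discretization, then

$$|\bar u_\tau-\bar u|_{L^2(0,1;U)}\le c\,\tau^{3/8},\qquad |v_\tau-v|\le c\,\tau^{3/4}.\tag{1.4}$$

There is a problem satisfying the standard hypotheses, with self-adjoint $A$ and quadratic cost, for which the first estimate fails with every larger exponent.

More generally, let $-A$ generate an analytic semigroup on a Banach space in which (1.3) holds, and let $\|e^{-tA}B\|\le ct^{-\beta}$ with $0<\beta<1$. Under the hypotheses (H1)–(H3) of Section 2, the worst-case order for the controls is exactly

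$$\frac{3}{6+4\beta},$$

without logarithmic factors. For the heat equation and a set $C$ with interior in $L^2(\Omega)$, this gives the order $3/7$ for Neumann boundary control and $1/3$ for Dirichlet boundary control. Sharpness refers to the class of all problems with a given $\beta$. We do not claim it for these particular operators.

The earlier rates known to us use additional structure. The order $1/2$ in time, up to logarithms, was obtained for distributed control with one integral state constraint by Meidner, Rannacher and Vexler [8], and for the Stokes system by Leykekhman, Vexler and Wagner [7]. Christof and Vexler [2] reach it for distributed control with pointwise state constraints and no control constraints. Pointwise constraints are also treated by Deckelnick and Hinze [3] and Gong and Hinze [5], and boundary control by Alt and Mackenroth [1]. The usual argument needs an error estimate for the state equation which is uniform in time. For $B:U\to V^*$ and square integrable controls, such an estimate has no rate. Our example shows that the order $1/2$ does not extend to the general problem.

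Our proof compares the primal solution of one discrete problem with the dual solution of another, at different times. This resembles Kuznetsov's method [6] for conservation laws. Deriving regularity from translated competitors is also a known idea; see Santambrogio [10]. We further use Marchaud's inequality [4] and a discrete form of Rvachev's function *up* [9]. The new step is a pointwise bound for the pairing of increments of the adjoint with increments of the state. It makes the consistency error satisfy a sublinear inequality in itself.

Section 2 collects the properties of the discrete problem. The error in time is estimated in Section 3, and the Galerkin approximation is added in Section 4. Section 5 proves that the order is exact.

## 2 Discretization

Let $X$ be a real Banach space and $U$ a real Hilbert space. Let $-A$ generate an analytic $C_0$-semigroup on $X$, and let $B=AD$ with $D\in\mathcal L(U,X)$. As usual, $e^{-tA}B$ means $Ae^{-tA}D$, and $Ay-Bu$ means $A(y-Du)$. The state is $y=\kappa*u$, where $\kappa(t)=e^{-tA}B$. We absorb the constraints into an integrand $L$ and write (P) as

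$$\text{Min}\ J(u)=\int_0^1L(t,y(t),u(t))\,dt,\qquad u\in L^2(0,1;U).$$

Our hypotheses involve constants $0<\beta<1$, $M,a,\rho>0$ and $\gamma\ge0$.

**(H1)** For $t>0$ and $j=0,1,2$, we have $\|A^je^{-tA}\|\le Mt^{-j}$ and $\|A^je^{-tA}B\|\le Mt^{-j-\beta}$.

**(H2)** $L:[0,1]\times X\times U\to[0,\infty]$ is Borel measurable. For each $t$, the function $L(t,y,u)-\frac a2|u|^2$ is convex and lower semicontinuous, and $L(t,y,0)\le M$ for $|y|\le\rho$.

**(H3)** If $|t-s|\le\eta$, then $L(t,e^{-\gamma\eta}y,e^{-\gamma\eta}u)\le L(s,y,u)+M\eta$.

In Sections 2 and 3, $c$ depends only on these five constants.

**Remark** The standard hypotheses give (H1)–(H3) with $X=H$, $\beta=1/2$, $\gamma=0$ and $L=\Theta+\psi+I_C+I_K$, after adding a constant to $\psi$. Indeed, a coercive form generates a bounded analytic semigroup on $H$ with $\|e^{-tA}\|_{\mathcal L(V^*,H)}\le ct^{-1/2}$, and the constants depend only on those of the form ([11], Section 3.6).

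For the heat equation on a smooth bounded domain $\Omega\subset\mathbb R^d$, take $U=L^2(\partial\Omega)$ and $X=L^2(\Omega)$. The multiplicative trace inequality gives $\beta=1/4$ for Neumann control (with $A=I-\Delta$) and $\beta=3/4$ for Dirichlet control. Pointwise state constraints fit as well: Neumann control with $d=2$ and $X=C(\bar\Omega)$ has $\beta=3/4$.

**Remark** (H3) permits Lipschitz targets and Lipschitz translations of $C$. Let $L_0\ge0$ be convex, let $g$ have Lipschitz constant $\gamma\rho>0$, and suppose $L_0(y-g(t),0)$ is bounded for $|y|\le\rho$. With $q=e^{-\gamma\eta}$ and $|t-s|\le\eta$,

$$qy-g(t)=q(y-g(s))+(1-q)(x-g(t)),\qquad x=\tfrac q{1-q}(g(s)-g(t)),\quad |x|\le\rho .$$

Hence $L_0(y-g(t),u)$ satisfies (H3), and so do finite sums of such terms.

Let $\tau=1/m$ and $t_k=k\tau$. The discrete problem is

$$(P_\tau)\qquad\text{Min}\ J_\tau(u)=\sum_{k=1}^m\tau L(t_k,y^k,u^k),$$

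$$\frac{y^k-y^{k-1}}\tau+Ay^k=Bu^k,\qquad y^0=0.\tag{2.1}$$

Sequences are also regarded as step functions. Both $J$ and $J_\tau$ are lower semicontinuous and strongly convex, and both are at most $M$ at $u=0$. They therefore have unique minimizers, $0\le v,v_\tau\le M$, and

$$J_\tau(u)\ge v_\tau+\tfrac a2|u-\bar u_\tau|^2_{L^2(0,1;U)},\tag{2.2}$$

with the same inequality for $J$. In particular, the optimal controls are bounded in $L^2(0,1;U)$. By convexity, an error in the state can be absorbed by scaling:

$$L\Big(t,\frac{y+x}{1+\epsilon},\frac u{1+\epsilon}\Big)\le L(t,y,u)+M\epsilon\qquad\text{if }|x|\le\rho\epsilon.\tag{2.3}$$

With $R=(I+\tau A)^{-1}$, the solution of (2.1) is $y^k=\tau\sum_{l=1}^kR^{k-l+1}Bu^l$. We have

$$R^n=\int_0^\infty\frac{s^{n-1}e^{-s}}{(n-1)!}\,e^{-\tau sA}\,ds\tag{2.4}$$

and $(I-R)^jR^n=(\tau A)^jR^{n+j}$. Thus (H1) gives, for $n\ge1$ and $j=0,1,2$,

$$\|(I-R)^jR^n\|\le cn^{-j},\qquad\|(I-R)^jR^nB\|\le c\tau^{-\beta}n^{-j-\beta}.\tag{2.5}$$

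States and controls are extended by zero to $k\le0$, and adjoint states by zero to $k>m$. Put

$$(Sy)^k=y^{k-1},\qquad(S^*p)^k=p^{k+1},\qquad\delta_n=I-S^n,\qquad\Delta=\delta_1 .$$

A star on a polynomial in $S$ replaces $S$ by $S^*$. This gives its adjoint for the pairing $\sum_{k=1}^m\langle p^k,y^k\rangle$. We write $\|\cdot\|_q$ for the $\ell^q$-norm over $1\le k\le m$, without the weight $\tau$.

**Proposition 2.1** *For all $n\ge1$,*

$$\|\delta_n\bar u_\tau\|_2\le cn^{1/2},\qquad\|\delta_n^2\bar y_\tau\|_2\le c\tau^{1-\beta}n^{3/2-\beta}.\tag{2.6}$$

**Proof** Let $n\le m$, $\eta=n\tau$ and $q=e^{-\gamma\eta}$. The control $qS^n\bar u_\tau$ has the state $qS^n\bar y_\tau$. By (H2) and (H3), its cost is at most $v_\tau+2M\eta$. The first estimate follows from (2.2) and $1-q\le\gamma\eta$. For $n>m$ it follows from $\|\bar u_\tau\|_2^2\le cm$.

Next, $\delta_n^2\bar y_\tau$ is the convolution of $\delta_n\bar u_\tau$ with $\delta_n$ applied to the kernel $(\tau R^{l+1}B)_{l\ge0}$. By (2.5), the latter has $\ell^1$-norm at most

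$$c\tau^{1-\beta}\Big(\sum_{l=1}^{2n}l^{-\beta}+\sum_{l\ge 2n}n\,l^{-1-\beta}\Big)\le c(n\tau)^{1-\beta}.$$

Young's inequality gives the second estimate. □

Let $\mathcal G$ be the linear space of all $(y,u,w)\in X\times U\times X$ with $w+Ay=Bu$.

**Proposition 2.2** *There are $p^k\in X^*$ and $\lambda^k\in\mathbb R$, $1\le k\le m$, with $\sum\lambda^k=v_\tau$, such that*

$$\tau L(t_k,y,u)-\tau\langle p^k,w\rangle+\langle(\Delta^*p)^k,y\rangle\ge\lambda^k+\tfrac a2\tau|u-\bar u_\tau^k|^2\tag{2.7}$$

*for all $(y,u,w)\in\mathcal G$. Moreover, for all $n\ge1$,*

$$\|p\|_\infty\le c,\qquad\|(\delta_n^*)^2p\|_1\le cn.\tag{2.8}$$

**Proof** For $g\in X^m$, let $\phi(g)$ be the infimum of $\sum\tau L(t_k,y^k,u^k)$ over all $(y^k,u^k,w^k)\in\mathcal G$ with $\Delta y-\tau w=g$. Then $\phi$ is convex and nonnegative, and $\phi(0)=v_\tau$. The choice $u=0$ gives the state

$$x^k(g)=\sum_{l=1}^kR^{k-l+1}g^l,$$

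so $\phi(g)\le M$ whenever $\|x(g)\|_\infty\le\rho$. Hence $\phi$ is continuous at $0$ and has a subgradient $-p$ there, which satisfies

$$\Big|\sum\langle p^k,g^k\rangle\Big|\le\frac M\rho\|x(g)\|_\infty.\tag{2.9}$$

After summation by parts, the subgradient inequality says that the sum over $k$ of the left-hand sides of (2.7) is at least $v_\tau$ on $\mathcal G^m$. Equality holds at the optimal solution. The summands depend on separate variables, so each of them is minimal there. Denoting its minimum by $\lambda^k$, we obtain (2.7) from strong convexity.

Taking $g$ supported at one index in (2.9) bounds $\|p\|_\infty$. If $g=\delta_n^2f$ with $\|f\|_\infty\le1$, we move $\delta_n^2$ to the kernel and use (2.5):

$$\|x(g)\|_\infty\le cn+c\sum_{l\ge3n}n^2l^{-2}\le cn.$$

The supremum over $f$ in (2.9) completes the proof. □

**Proposition 2.3** *If $\bar u_\tau\to u^*$ in $L^2(0,1;U)$ and $v_\tau\to v^*$ along a sequence $\tau\to0$, then $u^*=\bar u$ and $v^*=v$.*

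**Proof** Put $\kappa_\tau(t)=R^{\lceil t/\tau\rceil}B$. By (2.4), this is the mean of $\kappa$ under a Gamma distribution which concentrates at $t$. The function $\kappa$ is norm continuous on $]0,\infty[$, and the corresponding means of $\|\kappa\|^2$ stay bounded as $\tau\to0$. Hence $\kappa_\tau(t)\to\kappa(t)$. Since $\|\kappa_\tau(t)\|\le ct^{-\beta}$, the convergence holds in $L^1(0,1;\mathcal L(U,X))$.

The discrete state generated by the cell means of $u$ is $(\kappa_\tau*u)(t_k)$. For continuous $u$ it converges uniformly to $\kappa*u$. By density and Young's inequality, $\bar y_\tau\to\kappa*u^*$ in $L^2(0,1;X)$. Now (H3) with $\eta=\tau$ and Fatou's lemma give $J(u^*)\le v^*$.

Conversely, extend the optimal pair of (P) by zero to $t<0$ and average it over $]t-\epsilon,t[$. This produces a continuous solution of (1.1). Let $(y^k,u^k)$ be its cell means and $q=e^{-2\gamma\epsilon}$. For $\tau\le\epsilon$, Jensen's inequality and (H3) give

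$$\sum\tau L(t_k,qy^k,qu^k)\le v+3M\epsilon.$$

The discrete state of $(u^k)$ differs from $(y^k)$ uniformly by $o(1)$, so (2.3) yields $v^*\le v+3M\epsilon$. Thus $J(u^*)\le v^*\le v$. □

## 3 Error estimates in time

We compare $(P_\tau)$ with $(P_{2\tau})$, for even $m$. The subscript $i=1,2$ refers to the step $i\tau$. We write the solution and the adjoint state of $(P_{2\tau})$ on the fine grid by repeating each entry twice, and we split each of its numbers $\lambda^k$ into two halves. Put

$$t_i^k=i\tau\lceil k/i\rceil,\qquad N_1=I,\qquad N_2=\tfrac12(I+S)=I-\tfrac12\Delta.$$

Then $(y_i,u_i,\tau^{-1}\Delta N_iy_i)^k\in\mathcal G$ for all $k\le m$, and $\sum\lambda_i^k=v_i$. On $\mathcal G$, (2.7) becomes

$$\tau L(t_i^k,y,u)-\tau\langle p_i^k,w\rangle+\langle(\Delta^*N_i^*p_i)^k,y\rangle\ge\lambda_i^k+\tfrac a2\tau|u-u_i^k|^2.\tag{3.1}$$

For even $n$, the estimates (2.6) and (2.8) hold for both problems on the fine grid.

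Let $(i,j)$ be $(1,2)$ or $(2,1)$, and abbreviate

$$p=p_i,\quad\tilde p=N_i^*p,\qquad y=y_j,\quad u=u_j,\quad\tilde y=N_jy.$$

For any sequence $x$ and $\tilde x=N_jx$, direct computation gives

$$\langle p^l,(\Delta\tilde x)^l\rangle-\langle(\Delta^*\tilde p)^l,x^l\rangle=\langle\tilde p^{l+1},\tilde x^l\rangle-\langle\tilde p^l,\tilde x^{l-1}\rangle+\tfrac{i-j}2\langle(\Delta^*p)^l,(\Delta x)^l\rangle.\tag{3.2}$$

The last term is the consistency error. We evaluate it on delayed averages of $y$. For $n=4,8,16,\dots$, let

$$\Phi_n=Q_2Q_4Q_8\cdots Q_n,\qquad Q_\nu=\frac1\nu(S+S^2+\dots+S^\nu).$$

Thus $\Phi_n$ is a convex combination of the $S^s$ with $0\le s<2n$. For integers $r\ge0$ and $0\le k\le m$, define

$$E(n,r,k)=\sum_{l=1}^k\langle(\Delta^*p)^l,(\Delta S^r\Phi_ny)^l\rangle,\qquad W(n,r)=(n+r)\tau+\tau^{1-\beta}n^{-1/2-\beta}.$$

With

$$\sigma=\tau^{3/(3+2\beta)}$$

and $\xi=n\tau/\sigma$, we have $W(n,0)=\sigma(\xi+\xi^{-1/2-\beta})$. Hence $W\ge\sigma$ always, and $W(n_*,0)\le9\sigma$ for the power of two $n_*\ge4$ with $4\le\xi<8$.

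Let $Z$ be the supremum of $|E(n,r,k)|/W(n,r)$ over all $n,r,k$ and both choices of $(i,j)$. It is finite, because $E$ is bounded for fixed $\tau$.

**Proposition 3.1** *We have*

$$|v_1-v_2|+\tau\|u_1-u_2\|_2^2\le c(1+Z)\sigma.\tag{3.3}$$

*If $1\le k,k'\le m+1$ and $l,l'\le\min(k,k')-2$, then*

$$\big|\langle p^k-p^{k'},(\Phi_n\tilde y)^l-(\Phi_n\tilde y)^{l'}\rangle\big|\le c(1+Z)\,W\big(n,\max(k,k')-\min(l,l')\big).\tag{3.4}$$

**Proof** Put $\ell^l=\tau L(t_j^l,y^l,u^l)$ for $l\ge1$ and $\ell^l=0$ for $l\le0$, and let

$$\Lambda^k=\sum_{l\le k}\ell^l,\qquad\Gamma^k=\sum_{l=1}^k\lambda_i^l.$$

Then $0\le\Lambda^k\le v_j\le M$. Testing (3.1) with zero gives $\lambda_i^l\le M\tau$. Since $\Gamma^m=v_i\ge0$, it follows that $|\Gamma^k|\le M$.

Fix $n$ and $r$. Set $\Psi=S^r\Phi_n$, $\eta=\min\{1,(r+2n)\tau\}$ and $q=e^{-\gamma\eta}$. Convexity, (H2) and (H3) yield

$$\tau L\big(t_i^l,q(\Psi y)^l,q(\Psi u)^l\big)\le(\Psi\ell)^l+b^l,\qquad b^l=M\tau\big(\eta+1_{\{l\le r+2n\}}\big),$$

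and $\sum_{l=1}^mb^l\le2M\eta\le4MW(n,r)$. Testing (3.1) at the index $l$ with $q(\Psi y,\Psi u,\tau^{-1}\Delta\Psi\tilde y)^l$, we find

$$d^l:=(\Psi\ell)^l+b^l-\lambda_i^l-q\big[\langle p^l,(\Delta\Psi\tilde y)^l\rangle-\langle(\Delta^*\tilde p)^l,(\Psi y)^l\rangle\big]\ge\tfrac a2\tau|q(\Psi u)^l-u_i^l|^2.$$

By (3.2),

$$\sum_{l=1}^kd^l=(\Phi_n\Lambda)^{k-r}-\Gamma^k-q\langle\tilde p^{k+1},(\Phi_n\tilde y)^{k-r}\rangle+\sum_{l=1}^kb^l-q\tfrac{i-j}2E(n,r,k).\tag{3.5}$$

Since $\tilde p^{m+1}=0$, the case $k=m$ gives

$$0\le\sum_{l=1}^md^l\le v_j-v_i+c(1+Z)W(n,r).$$

Take $n=n_*$, $r=0$ and both choices of $(i,j)$. This bounds $|v_1-v_2|$ as in (3.3). As $W\ge\sigma$, we then have, for all $n$ and $r$,

$$\sum_{l=1}^md^l\le c(1+Z)W(n,r).\tag{3.6}$$

In particular, $\tau\|q\Phi_{n_*}u_1-u_2\|_2^2\le c(1+Z)\sigma$ with $1-q\le c\sigma$. By (2.6), $\tau\|\Phi_{n_*}u_1-u_1\|_2^2\le c\sigma$. This proves (3.3).

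The $d^l$ are nonnegative, so (3.6) bounds every partial sum in (3.5). Divide (3.5) by $q\ge e^{-\gamma}$, and use $q^{-1}-1\le c\eta$ and the bounds on $\Lambda$ and $\Gamma$. For $0\le k\le m$ and $l\le k$ we obtain

$$\big|\langle\tilde p^{k+1},(\Phi_n\tilde y)^l\rangle-(\Phi_n\Lambda)^l+\Gamma^k\big|\le c(1+Z)W(n,k-l).\tag{3.7}$$

We have $p^k=\tilde p^k$ if $i=1$ or $k$ is odd, and $p^k=\tilde p^{k-1}$ otherwise. Hence the pairing in (3.4) is an alternating sum of four pairings covered by (3.7). In this sum the terms $\Phi_n\Lambda$ and $\Gamma$ cancel. □

We need the following form of Marchaud's inequality (compare [4], Chapter 2). For a real sequence $F(s)$, $s\ge0$, write $\nabla_\nu F(s)=F(s)-F(s+\nu)$.

**Proposition 3.2** *Let $F$ be bounded, and let $n\ge1$, $r\ge0$, $\theta>0$. Suppose that*

$$|\nabla_\nu^4F(s)|\le b\,\nu^2(\nu/n)^{-\theta}\qquad\text{for }\nu=n,2n,4n,\dots\text{ and }0\le s\le r+28\nu.$$

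*Then $n^{-2}|\nabla_n^2F(s)|\le c(\theta)\,b$ for $0\le s\le r+14n$.*

**Proof** Let $\omega_d(\nu)$ be the maximum of $|\nabla_\nu^dF(s)|$ over $0\le s\le r+7d\nu$. The averaging operator $P=I-\frac12\nabla_\nu$ satisfies $\nabla_{2\nu}=2P\nabla_\nu$, so

$$\nabla_\nu^d=2^{-d}\nabla_{2\nu}^d+\tfrac12(I+P+\dots+P^{d-1})\nabla_\nu^{d+1}.$$

For $d=2,3$ this gives $\omega_d(\nu)\le2^{-d}\omega_d(2\nu)+\frac d2\omega_{d+1}(\nu)$. Since $\omega_d$ is bounded, iteration yields

$$\omega_d(\nu)\le\frac d2\sum_{k\ge0}2^{-kd}\omega_{d+1}(2^k\nu).$$

Apply this first with $d=3$ and then with $d=2$. □

**Proposition 3.3** *We have $Z\le c$.*

**Proof** Fix $k$ and stop the adjoint state there: put $\pi^l=p^{\min(l,k+1)}-p^{k+1}$, which vanishes for $l>k$. Then

$$E(n,r,k)=\sum_{l=1}^k\langle\pi^l,(\Delta^2S^r\Phi_ny)^l\rangle.$$

With at most $2\nu$ exceptions, the entries of $(\delta_\nu^*)^2\pi$ either vanish or equal those of $(\delta_\nu^*)^2p$. Therefore (2.8) gives, for even $\nu$,

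$$\|(\delta_\nu^*)^2\pi\|_1\le c\nu,\qquad\|(\delta_\nu^*)^2\pi\|_2\le c\nu^{1/2}.\tag{3.8}$$

For a sequence $x$, put $F(s)=\sum_{l=1}^k\langle\pi^l,x^{l-s}\rangle$. This vanishes for $s\ge k$, and

$$\nabla_\nu^4F(s)=\sum_{l=1}^kf^l,\qquad f^l=\big\langle((\delta_\nu^*)^2\pi)^l,(\delta_\nu^2x)^{l-s}\big\rangle.$$

*The cases $n=4,8,16$.* Take $x=y$. Since $\Delta Q_2=\frac12S\delta_2$ and $\Delta Q_4=\frac14S(I+S^2)\delta_2$, the number $E(n,r,k)$ is a convex combination of values $\frac14\nabla_2^2F(s)$. By (2.6), (3.8) and the Cauchy–Schwarz inequality,

$$|\nabla_\nu^4F(s)|\le c\tau^{1-\beta}\nu^{2-\beta}$$

for all $s\ge0$ and all even $\nu$. Proposition 3.2 gives $|E(n,r,k)|\le c\tau^{1-\beta}\le cW(n,r)$.

*The remaining cases.* We estimate $E(8n,r,k)$ for $n\ge4$, taking $x=S^2\Phi_n\tilde y$. We have $\Phi_{8n}=Q_{8n}Q_{4n}Q_{2n}\Phi_n$, where

$$\Delta Q_{dn}=\frac{S\delta_n}n\cdot\frac{I+S^n+\dots+S^{(d-1)n}}d\quad(d=4,8),\qquad Q_{2n}=N_2\,\frac{S+S^3+\dots+S^{2n-1}}n.$$

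Hence, for either value of $j$, $E(8n,r,k)$ is a convex combination of the values $n^{-2}\nabla_n^2F(s)$ with $r\le s\le r+12n$.

Let $\nu\in\{n,2n,4n,\dots\}$ and $s\le r+28\nu$. Each $f^l$ is a signed sum of four pairings of the form (3.4). The indices of $p$ lie in $[l,l+2\nu]$, and those of $\Phi_n\tilde y$ lie in $[l-s-2\nu-2,\,l-2]$. Therefore

$$\max_l|f^l|\le c(1+Z)W(n,s+4\nu+2)\le c(1+Z)\frac\nu nW(n,r).\tag{3.9}$$

On the other hand, Hölder's inequality, (3.8) and (2.6) give

$$\sum_l|f^l|^{2/3}\le\|(\delta_\nu^*)^2\pi\|_1^{2/3}\|\delta_\nu^2y\|_2^{2/3}\le c\nu^2\big(\tau^{1-\beta}\nu^{-1/2-\beta}\big)^{2/3}\le c\nu^2\Big(\frac\nu n\Big)^{-\frac{1+2\beta}3}W(n,r)^{2/3}.\tag{3.10}$$

Multiplying (3.10) by the cube root of (3.9), we arrive at

$$|\nabla_\nu^4F(s)|\le c(1+Z)^{1/3}W(n,r)\,\nu^2(\nu/n)^{-2\beta/3}.$$

Proposition 3.2 and $W(n,r)\le8^{3/2}W(8n,r)$ now show that

$$|E(8n,r,k)|\le c(1+Z)^{1/3}W(8n,r).$$

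The two cases together give $Z\le c(1+Z)^{1/3}$. Since $Z$ is finite, $Z\le c$. □

**Theorem 3.4** *Assume (H1)–(H3). There is a constant $c$, depending only on $\beta,M,a,\rho,\gamma$, such that for every $\tau=1/m$,*

$$|\bar u_\tau-\bar u|_{L^2(0,1;U)}\le c\,\tau^{3/(6+4\beta)},\qquad|v_\tau-v|\le c\,\tau^{3/(3+2\beta)}.$$

*In particular, (1.4) holds under the standard hypotheses.*

**Proof** By (3.3) and Proposition 3.3, these estimates hold with $\bar u_{\tau/2},v_{\tau/2}$ in place of $\bar u,v$. Summing over the steps $\tau,\tau/2,\tau/4,\dots$ shows that the controls and the values converge at the stated rates. Proposition 2.3 identifies the limits. □

## 4 Error estimates for the full discretization

We return to the standard hypotheses. Let $V_h\subset V$ be finite dimensional, and let $T_h:V^*\to V_h$ be the Galerkin approximation of $A^{-1}$. Let $\Pi_h$ be uniformly bounded linear projections of $U$ onto closed subspaces $U_h$, and let $C_h\subset V_h$ be closed and convex. We assume

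$$K_h:=\Pi_hK\subset K,\qquad\psi(\Pi_hu)\le\psi(u),\qquad C\cap V_h\subset C_h\subset\{y:\operatorname{dist}_H(y,C)\le s_h\}\tag{4.1}$$

with $0\le s_h\le1$. The first two conditions hold for $\Pi_h=I$. They also hold for cellwise averaging when $K$ is given by constant bounds and $\psi$ is the squared $L^2$-norm. Let $\varepsilon_h\in\,]0,\frac12]$ satisfy

$$\|A^{-1}-T_h\|_{\mathcal L(V^*,H)}+\|A^{-1}B(I-\Pi_h)\|_{\mathcal L(U,H)}\le\varepsilon_h.\tag{4.2}$$

Denote by $(P_h)$ the Galerkin problem with the constraints $K_h,C_h$, and by $(P_{h,\tau})$ its implicit Euler discretization. Write $y(u)$ and $y_h(u)$ for the exact and Galerkin states. Constants may now depend on the data and on $\sup\|\Pi_h\|$, but not on $h$ or $\tau$.

**Proposition 4.1** *The optimal controls $\bar u$ of $(P)$ and $\bar u_h$ of $(P_h)$ satisfy*

$$|y(\bar u)-y_h(\Pi_h\bar u)|_{C([0,1];H)}+|y(\bar u_h)-y_h(\bar u_h)|_{C([0,1];H)}\le c\,\varepsilon_h|\log\varepsilon_h|.$$

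**Proof** Let $u$ be either control, extended by zero to $t<0$. The delay argument of Proposition 2.1 gives

$$\int_{-\infty}^1|u(t)-u(t-\eta)|^2dt\le c\eta,\qquad0<\eta\le1.$$

Reflect $u$ evenly about $t=1$. The same estimate then holds on $\mathbb R$. Indeed, with $I=]1-\eta,1[$ and $u_I$ the mean of $u$ on $I$, the pairs of times on opposite sides of $1$ contribute at most

$$4\int_I|u-u_I|^2dt=\frac2\eta\int_I\int_I|u(t)-u(s)|^2ds\,dt\le c\eta.$$

Plancherel's theorem with $\eta=2^{-k}$ and the Cauchy–Schwarz inequality give

$$\int_{|\omega|\le1}|\hat u|\,d\omega\le c,\qquad\int_{2^k\le|\omega|\le2^{k+1}}|\hat u|\,d\omega\le c\quad(k\ge0).\tag{4.3}$$

Let $G=(i\omega+A)^{-1}$, and let $G_h:V^*\to V_h$ be its Galerkin approximation. Testing the resolvent equation with its solution and taking real and imaginary parts, we get

$$\|G\|_{\mathcal L(V^*,V)}+|\omega|^{1/2}\|G\|_{\mathcal L(V^*,H)}+|\omega|\,\|G\|_{\mathcal L(H)}\le c,$$

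and the same for $G_h$. Moreover,

$$G-G_h=(I-i\omega G_h)(A^{-1}-T_h)AG,\qquad G=(I-i\omega G)A^{-1}.$$

Thus $(G-G_h)B$ and $GB-G_hB\Pi_h$ have norm at most $c\min\{\varepsilon_h,|\omega|^{-1/2}\}$ in $\mathcal L(U,H)$. By Fourier inversion and (4.3), both state errors are bounded by

$$c\sum_{k\ge0}\min\{\varepsilon_h,2^{-k/2}\}\le c\,\varepsilon_h|\log\varepsilon_h|.\qquad\square$$

**Theorem 4.2** *Under the standard hypotheses, (4.1) and (4.2), the optimal control of $(P_{h,\tau})$ satisfies*

$$|\bar u_{h,\tau}-\bar u|_{L^2(0,1;U)}\le c\Big(\tau^{3/8}+\big(\varepsilon_h|\log\varepsilon_h|+s_h\big)^{1/2}\Big).$$

**Proof** The problems $(P_h)$ satisfy (H1)–(H3) with $X=(V_h,|\cdot|_H)$, $\beta=1/2$ and constants independent of $h$. Theorem 3.4 therefore bounds $\bar u_{h,\tau}-\bar u_h$ by $c\tau^{3/8}$.

Let $\epsilon$ be a sufficiently large fixed multiple of $\varepsilon_h|\log\varepsilon_h|+s_h$. By Proposition 4.1, (4.1) and (2.3), the control $\Pi_h\bar u/(1+\epsilon)$ is admissible for $(P_h)$ and has cost at most $v+c\epsilon$. Hence $v_h\le v+c\epsilon$. Similarly, applying (2.3) to $I_C$ and to $\Theta+\psi$ separately, we see that $\bar u_h/(1+\epsilon)$ is admissible for (P) and has cost at most $v_h+c\epsilon$. Quadratic growth gives $|\bar u_h-\bar u|^2_{L^2(0,1;U)}\le c\epsilon$. □

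**Remark** No relation between $h$ and $\tau$ is required. The choice $C_h=C\cap V_h$, $s_h=0$ is allowed, so the state constraint need not be enlarged as it is in [12]. We do not claim that the term in $h$ is optimal.

## 5 Example

Fix $0<\beta<1$. We construct problems whose constraints force an oscillation of frequency $\omega$ on a final interval of length about $N/\omega$, where $N$ is large. The Euler scheme damps this oscillation, and the discrete optimal control gives it up. In this section $c$ denotes absolute constants.

**The data.** A scalar control $u_0$ drives three real states,

$$x_\nu'+\nu x_\nu=u_0,\qquad\nu=1,2,3.$$

Let $\xi$ and $\zeta$ be the positive multiples of $x_1$ and of $x_3-2e^{-1}x_2+e^{-2}x_1$ which equal $1$ at $t=1$ when $u_0\equiv1$. Their convolution kernels are multiples of $e^{-t}$ and $e^{-t}(e^{-t}-e^{-1})^2$. The trajectories $\xi_*,\zeta_*$ for $u_0\equiv1$ therefore satisfy

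$$1-\xi_*(t)\ge\tfrac12(1-t),\qquad0\le1-\zeta_*(t)\le c(1-t)^3.\tag{5.1}$$

If $0\le u_0\le1$ and $\mu=\int_0^1(1-u_0)\,dt$, then

$$\xi,\zeta\ge0,\qquad0\le\xi_*-\xi\le c\mu,\qquad0\le\zeta_*-\zeta\le c\mu.\tag{5.2}$$

By (2.4), the discrete kernels are also nonnegative and bounded. So (5.2) holds for the scheme as well, with discrete $\xi_*,\zeta_*$ which differ from the continuous ones by at most $c\tau$.

For $j\ge1$ we add a block with a complex control $u_j$ and two complex states,

$$y_{j,\nu}'+\nu\omega_jy_{j,\nu}=\omega_j^\beta u_j,\qquad\nu=1,2.$$

Put $z_j=y_{j,1}-y_{j,2}$ and $g_j=2y_{j,2}-y_{j,1}-iz_j$. Omitting the index $j$, we have

$$z'=i\omega z+\omega g,\qquad z''+3\omega z'+2\omega^2z=\omega^{1+\beta}u.\tag{5.3}$$

The $\omega_j$ will be large and increasing. Choose $\epsilon_j>0$ with $\sum\epsilon_j\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant, and set

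$$N_j=(\epsilon_j\omega_j^{2\beta})^{1/3},\qquad d_j=\frac{N_j}{\omega_j},\qquad\eta_j=\frac1{20\,\omega_j}.$$

We require $N_j\ge1$, and we note that $d_j^3\le20\epsilon_j\eta_j$. The set $K$ is given by $0\le u_0\le1$, and $C$ by

$$\zeta+|g_j|\le1+\eta_j,\qquad\xi-N_j^{-1}\operatorname{Re}z_j\le1-\eta_j\qquad\text{for all }j.\tag{5.4}$$

Finally,

$$\Theta=0,\qquad\psi(u)=\tfrac12(u_0-2)^2+\tfrac12\sum_{j\ge1}|u_j|^2.$$

The spaces $X=H$ and $U$ are the corresponding $\ell^2$-spaces, regarded as real. The operator $A\ge I$ is diagonal with compact inverse, $\|A^{-\beta}B\|\le\sqrt3$, and $C$ contains a ball of absolute radius about $0$. Thus (H1)–(H3) hold with constants independent of the $\omega_j$ and $\epsilon_j$. For $\beta\le1/2$, the standard hypotheses hold with $V=D(A^{1/2})$.

**Proposition 5.1** *If $\epsilon_0$ is small enough, then $\bar u_0\equiv1$ and $|\bar u_j|^2_{L^2(0,1)}\ge\epsilon_j\eta_j/80$ for every $j\ge1$.*

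**Proof** Fix a smooth function $0\le\chi\le1$ with $\chi=0$ on $]-\infty,-12]$, $\chi=1$ on $[-1,0]$ and $|\chi'|\le1/10$. For small $\epsilon_0$ we have $12d\le1$. Then (5.3) defines a control $u^\circ=u_j^\circ$ producing

$$z(t)=4N\eta\,\chi\Big(\frac{t-1}d\Big)e^{i\omega(t-1)},$$

and

$$|u^\circ|^2_{L^2(0,1)}\le c\,\omega^{-2\beta}N^2d\le c\epsilon\eta.$$

Together with $u_0\equiv1$, this control satisfies (5.4) with margin $\eta/2$. For the first inequality, $|g|\le4\eta/10$. For the second, $N^{-1}\operatorname{Re}z\ge4\eta\cos1>2\eta$ when $1-t\le1/\omega$. At earlier times, $\xi_*\le1-10\eta$ and $N^{-1}|z|\le4\eta$.

Now let $u$ be admissible, with $\mu$ as in (5.2). Replacing $u_0$ by $1$ violates (5.4) by at most $c\mu$. The constraints of block $j$ are restored by the replacement

$$u_j\mapsto(1-\theta_j)u_j+\theta_ju_j^\circ,\qquad\theta_j=\min\{1,4c\mu/\eta_j\},\tag{5.5}$$

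for which a margin $\eta_j/4$ suffices. By convexity, these replacements raise the cost by at most $c\mu\sum\epsilon_j\le\mu/2$. The replacement of $u_0$ lowers it by at least $\mu$. Hence $\bar u_0\equiv1$.

For the optimal state, (5.4) at $t=1$ now gives $|z(1)|\ge N\eta$. On $[1-d,1]$, (5.4) and (5.1) give $|g|\le\eta+cd^3\le2\eta$. By the first equation in (5.3), $|z|\ge N\eta/2$ on $[1-d/4,1]$. The kernel of the map $u\mapsto z$ has $L^1$-norm at most $\frac12\omega^{\beta-1}$, so

$$|\bar u_j|^2_{L^2(0,1)}\ge4\omega^{2-2\beta}\cdot\frac{N^2\eta^2d}{16}=\frac{\epsilon\eta}{80}.\qquad\square$$

**Proposition 5.2** *There is an absolute constant $c_*\ge1$ with the following property. Fix $\epsilon_j$ and the blocks preceding $j$, and determine $\omega_j$ from*

$$\tau=\frac{c_*}{\epsilon_jN_j\omega_j}.\tag{5.6}$$

*If $\tau$ is small enough, the $j$-th component of the optimal control of $(P_\tau)$ satisfies $|\bar u_{\tau,j}|^2_{L^2(0,1)}\le\epsilon_j\eta_j/320$, whatever the later blocks are.*

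**Proof** As $\tau\to0$, both $\omega=\omega_j$ and $N=N_j$ tend to infinity. We may therefore assume $\omega\tau\le1$, that is, $\tau\le20\eta$. The scheme converges uniformly for each fixed block and each continuous control. So we may also assume that, for $l<j$, the cell means of $u_l^\circ$ and $u_0\equiv1$ satisfy the discrete constraints of block $l$ with margin $\eta_l/4$.

Let $\mu$ be the number in (5.2) for the discrete optimal control. Form a competitor by applying (5.5) to the blocks $l<j$, putting $u_l=0$ for $l\ge j$, and taking $u_0\equiv1-c_1\eta$. For a large absolute constant $c_1$, we have $\xi^k,\zeta^k\le1-\eta$, so the competitor is admissible. Optimality gives $\mu\le c\eta+\mu/2$, that is, $\mu\le c\eta$.

By (5.1), (5.2) and (5.4), the discrete optimal state satisfies

$$|g^k|\le c\big(\eta+(1-t_k)^3\big).$$

The scheme implies $(1-i\omega\tau)z^k=z^{k-1}+\omega\tau g^k$, and $|1-i\omega\tau|^{-1}\le e^{-\omega^2\tau^2/3}$. Summing the recursion, we get

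$$|z^k|\le c\,\omega\tau\sum_{l\ge0}e^{-l\omega^2\tau^2/3}\big(\eta+(1-t_k)^3+(l\tau)^3\big)\le\frac c{\omega\tau}\big(\eta+(1-t_k)^3+(\omega^2\tau)^{-3}\big).$$

By (5.6), $(\omega^2\tau)^{-3}\le d^3\le c\eta$, and hence

$$N^{-1}|z^k|\le\frac{c\,\epsilon}{c_*}\big(\eta+(1-t_k)^3\big).\tag{5.7}$$

If $\xi^k>1-\eta$, then $1-t_k\le c\eta$ by (5.1) and (5.2). Thus (5.4) and (5.7) show that

$$\xi^k\le1-\eta+c\epsilon\eta/c_*\qquad\text{for all }k.$$

We can therefore set $u_j=0$ and remain admissible, provided we multiply $u_0$ by $1-c\epsilon\eta/c_*$, with a larger $c$. The other blocks stay admissible because $\xi$ and $\zeta$ decrease. By optimality,

$$\tfrac12|\bar u_{\tau,j}|^2_{L^2(0,1)}\le c\epsilon\eta/c_*.$$

None of the constants $c$ depends on $c_*$, so it remains to choose $c_*$ large. □

**Theorem 5.3** *Let $0<\beta<1$.*

a) *There is $c_0>0$ such that, for each sufficiently small $\tau=1/m$, some problem with $X=\mathbb R^7$ and $U=\mathbb R^3$ satisfies (H1)–(H3), with constants independent of $\tau$, and*

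$$|\bar u_\tau-\bar u|_{L^2(0,1;U)}\ge c_0\,\tau^{3/(6+4\beta)}.$$

b) *Let $\varphi(\tau)>0$ tend to $0$ as $\tau\to0$. There are a single problem satisfying (H1)–(H3) and a sequence $\tau_j\to0$ such that*

$$|\bar u_{\tau_j}-\bar u|_{L^2(0,1;U)}\ge\varphi(\tau_j)\,\tau_j^{3/(6+4\beta)}\qquad\text{for all }j.$$

*In both cases $A$ is self-adjoint and the cost is quadratic. For $\beta\le1/2$, the standard hypotheses hold.*

**Proof** Relation (5.6) reads $\tau=c_*\epsilon_j^{-4/3}\omega_j^{-(3+2\beta)/3}$, so

$$\tau^{3/(3+2\beta)}\le20c_*\epsilon_j^{-4/3}\eta_j.$$

Propositions 5.1 and 5.2 then give, with an absolute constant $c_2>0$,

$$|\bar u_\tau-\bar u|_{L^2(0,1;U)}\ge\Big(\frac{\epsilon_j\eta_j}{320}\Big)^{1/2}\ge c_2\,\epsilon_j^{7/6}\,\tau^{3/(6+4\beta)}.$$

For a), use one block with $\epsilon_1=\epsilon_0$. For b), take $\epsilon_j=2^{-j}\epsilon_0$. Choose $\tau_j=1/m_j$ successively so small that Proposition 5.2 applies, $N_j\ge1$, $\omega_j\ge2\omega_{j-1}$ for $j\ge2$, and $\varphi(\tau_j)\le c_2\epsilon_j^{7/6}$. □

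Taking $\beta=1/2$ and $\varphi(\tau)=1/|\log\tau|$ shows that the exponent $3/8$ in (1.4) cannot be increased.
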